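\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Natural Gradient Learning Preserves the Ordering\\ of Singular Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ordering the components of a mixture, as in the relative reparameterization of Esser and Nielsen, cuts a regular model out of a singular one. We ask whether natural gradient learning stays in this regular model when nothing enforces the order. For univariate Gaussian location mixtures with trained weights and any number of components, we prove that it does: the singular set repels the population flow, from every initialization. If the truth is realizable, the Kullback--Leibler loss at time $t$ is $e^{-2t}$ times its initial value, up to a factor that depends only on the number of components and the range of the means. No separation and no lower bound on the weights is needed. From almost every initialization, surplus components lose their weight and do not merge. With frozen weights, three or more components can collide in finite time. The positive results extend to scalar networks with positive weights. They rest on a sign property of the Fisher metric that comes from total positivity.
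\end{abstract}

\section{Introduction and Problem Setup}

Mixtures and neural networks lose identifiability where two components overlap or one has weight zero, and gradient methods slow down near these singularities \cite{APO}. Esser and Nielsen \cite{EN} describe the components by one reference parameter and the gaps between neighbors. Positive gaps give a regular sub-model, and they study two ways to impose the order, projection and squaring. They also propose that natural gradient descent (NGD) in these coordinates has a linear rate that is uniform up to the singularity. This raises a prior question: \emph{does the order have to be imposed, or does the natural gradient keep it by itself?} The Fisher Information Matrix (FIM) degenerates on the boundary of the ordered model, so the answer decides whether the dynamics exist for all time.

\noindent\textbf{The Ordered Model.} Let $\phi_\theta$ be the density of $\mathcal N(\theta,1)$. For a finite signed measure $\alpha$ write $\alpha(f)=\int f\,d\alpha$ and $p_\alpha=\int\phi_\theta\,d\alpha(\theta)$. A Gaussian mixture model (GMM) with $K\ge2$ components has density $p=p_\nu$, where $\nu=\sum_{i=1}^K\pi_i\delta_{\mu_i}$ and $\sum_i\pi_i=1$. With $\Delta_i=\mu_{i+1}-\mu_i$, the ordered model is
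\[
\cO=\{\psi=(\pi,\mu_1,\Delta_1,\dots,\Delta_{K-1}):\ \text{all }\pi_i>0,\ \text{all }\Delta_i>0\}.
\]
The truth is $p^\star=p_{\nu^\star}$, for a compactly supported probability measure $\nu^\star$ with $m\le\infty$ support points. It is realizable if $m\le K$ and singular if $m<K$. We fix an interval $\Theta=[-R,R]$ containing the support of $\nu^\star$ and the initial means. Unless stated otherwise, \emph{the positive constants $c,C$ depend only on $K$ and $R$}, and $A\asymp B$ means $cB\le A\le CB$.

\noindent\textbf{Learning Dynamics.} The loss is $\cL(\psi)=\mathrm{KL}(p^\star\|p)$. The FIM $\cI(\psi)$ is positive definite on $\cO$. The natural gradient flow \cite{Amari} and NGD are
\begin{equation}\label{eq:flow}
\dot\psi_t=-\cI(\psi_t)^{-1}\nabla\cL(\psi_t),\qquad
\psi^{(l+1)}=\psi^{(l)}-\eta\,\cI(\psi^{(l)})^{-1}\nabla\cL(\psi^{(l)}).
\end{equation}
We use no damping and no projection, and we write $\cL_t=\cL(\psi_t)$.

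\noindent\textbf{Distance to the Singularities.} For a nonnegative measure $\alpha$ let
\[
h(\alpha)=\min\{\alpha(P^2):\ P\text{ a monic real polynomial of degree }K-1\}.
\]
This is positive exactly when $\alpha$ has at least $K$ support points. On $\cO$, put $\omega(\theta)=\prod_i(\theta-\mu_i)$. A polynomial of degree at most $K-1$ is admissible exactly when $\sum_iP(\mu_i)/\omega'(\mu_i)=1$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:h}
\frac1{h(\nu)}=\sum_{i=1}^K\frac1{\pi_i\prod_{j\ne i}(\mu_i-\mu_j)^2}.
\end{equation}
For $K=2$ this reads $h=\pi_1\pi_2\Delta_1^2$. A lower bound on $h$ bounds every weight and every gap from below.

\noindent\textbf{Contributions.} In Section~\ref{sec:gmm} we show that the flow never leaves $\cO$, determine its rate uniformly over realizable truths and initializations, and identify its limit. We also show that training the weights is necessary. Section~\ref{sec:nn} carries the positive results over to neural networks. Section~\ref{sec:fim} gives the property of the Fisher metric behind them. All proofs are in the appendix.

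\section{Gaussian Mixture Models}\label{sec:gmm}

Our first result answers the question for every true mixture, realizable or not.

\begin{theorem}[\textbf{The singular set repels the flow}]\label{th:order}
From every initialization in $\cO$, the natural gradient flow exists in $\cO$ for all $t\ge0$. Its means stay in $\Theta$, and
\begin{equation}\label{eq:repel}
h(\nu_t)\ \ge\ c\,\big(e^{-at}\,h(\nu_0)+(1-e^{-t})\,h(\nu^\star)\big),
\end{equation}
where $a=1$ if $m\le K$ and $a=2$ otherwise.
\end{theorem}

If $m\ge K$, then $h(\nu_t)\ge c\,h(\nu^\star)>0$ for all $t\ge1$, however close to a singularity the flow starts. If $m<K$, the flow has to approach the singular set in order to learn the truth, but it cannot do so faster than $e^{-t}$.

In a flat model the natural gradient follows a straight line to the truth, and the error contracts like $e^{-t}$ \cite{FA}. The singularities of a mixture change this by at most a constant factor.

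\begin{theorem}[\textbf{Exact rate, uniformly up to the singularities}]\label{th:rate}
Let $m\le K$. For every initialization in $\cO$ and all $t\ge0$,
\begin{equation}\label{eq:rate}
c\,e^{-2t}\cL_0\ \le\ \cL_t\ \le\ C\,e^{-2t}\cL_0 .
\end{equation}
More precisely, let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $H^\star=(\nu^\star(\theta^{i+j}))_{0\le i,j\le K}$. If $\cL_0>0$, then
\begin{equation}\label{eq:slope}
\Big|\frac{d}{dt}\log\cL_t+2\Big|\ \le\ C\sum_{j=1}^m\min\Big\{\frac{\lambda_j}{\sqrt{\cL_t}},\frac{\sqrt{\cL_t}}{\lambda_j}\Big\},
\end{equation}
and the integral of the right side over $t\ge0$ is at most $C$.
\end{theorem}

Thus a plateau can occur only when the loss is within a constant factor of one of the $m$ levels $\lambda_j^2$. The total time during which the slope of $\log\cL_t$ exceeds $-1$ is at most $C$. True means may be arbitrarily close, true weights may be arbitrarily small, and the same holds for the initialization.

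A singular truth can be represented by overlapping components or by components of weight zero. The natural gradient selects the second option.

\begin{theorem}[\textbf{Surplus components are eliminated}]\label{th:limit}
Let $m\le K$. The means of the flow converge from every initialization in $\cO$. Outside a Lebesgue null set of initializations, which is empty if $m=K$, the following hold.

\textbf{Flow:} The $K$ limiting means are distinct, and $|\psi_t-\psi_\infty|=O(e^{-t})$. Exactly $m$ components converge to the true ones, in mean and in weight. For each remaining component, $e^t\pi_i(t)$ has a finite positive limit.

\textbf{NGD:} There is $\eta_0>0$ such that for $0<\eta\le\eta_0$ the iterates stay in $\cO$. They converge at rate $O((1-\eta)^l)$ to a representation of $p^\star$ with $K$ distinct means.

Here $\eta_0$ and the implied constants may depend on the truth and the initialization.
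\end{theorem}

In particular, every gap $\Delta_i$ stays bounded away from zero even when the truth is a single Gaussian. Also, the factor $e^{-t}$ in \eqref{eq:repel} is sharp when $m<K$.

The example in \cite{EN} trains only the means of two components. With more components this restriction changes the answer.

\begin{theorem}[\textbf{Collisions under frozen weights}]\label{th:frozen}
Let $p^\star=\phi_0$. Fix positive weights with minimum $\pi_{\min}$, and run the natural gradient flow of the model in which only the means vary. There are $\bar\varepsilon,B>0$, depending on the weights, such that the following hold for distinct initial means with $\varepsilon_0=\max_i|\mu_i(0)|\le\bar\varepsilon$.

$\boldsymbol{K=2}$\textbf{:} The flow exists for all time and converges exponentially to the truth.

$\boldsymbol{K=3}$\textbf{:} If $|\nu_0(\theta^3)|\ge B\varepsilon_0\,\nu_0(\theta^2)^{3/2}$, then $\min_i\Delta_i\to0$ at a finite time, while the loss stays bounded away from zero.

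$\boldsymbol{K\ge4}$\textbf{:} Such a collision always occurs, by time $2\log(1/\pi_{\min})$. Consequently no trajectory with distinct means converges to $(0,\dots,0)$.
\end{theorem}

\begin{remark}[Choice of coordinates]
Means and gaps are related by an invertible linear map, so the flow and the NGD iterates are the same in both parameterizations. For the same reason, passing to gaps cannot make a degenerate Hessian definite, as the proof of \cite[Theorem 2.1]{EN} would require. For example, equal weights, means $\pm\Delta/2$ and $p^\star=\phi_0$ give $\cL=\Delta^4/64+O(\Delta^6)$. We use none of the rate statements of \cite{EN}. Theorem~\ref{th:rate} establishes, for the flow with trained weights, a global form of the uniform rate proposed there.
\end{remark}

\begin{remark}[EM and gradient descent]\label{rem:em}
Neither method satisfies an upper bound like \eqref{eq:rate}, with any exponent. If $m\ge2$, placing all means at $\nu^\star(\theta)$ gives a fixed point of both with positive loss. By continuity, the number of steps needed to halve the loss is unbounded over initializations in $\cO$ near that point.
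\end{remark}

\section{Neural Networks}\label{sec:nn}

Consider $f(x)=\sum_{i=1}^Ku_i\sigma(w_ix)$ with $x\sim\mathcal N(0,1)$ and $\sigma\in\{\operatorname{erf},\arctan\}$. This is the scalar network of \cite{EN} at arbitrary width. The ordered model is now given by $u_i>0$ and $0<w_1<\dots<w_K$, and we put $\nu=\sum_iu_i\delta_{w_i}$. Let $\Theta=[1/R,R]$, with $R>1$, contain the initial $w_i$. The teacher is $f^\star(x)=\int\sigma(wx)\,d\nu^\star(w)$, where $\nu^\star\ne0$ is a finite nonnegative measure on $\Theta$ with $m$ support points.

With unit Gaussian output noise the loss is $\cL=\frac12\mathbb E(f-f^\star)^2$, and the natural gradient flow is the Gauss--Newton flow. Let $D_t$ be the $L^2$ distance from $f_t$ to the networks that have at most $K-1$ units, nonnegative output weights and input weights in $\Theta$. In this setting the repulsion is an exact monotonicity.

\begin{theorem}[\textbf{Ordering and rate for networks}]\label{th:nn}
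From every ordered initialization the flow exists for all time and stays ordered, with all $w_i\in\Theta$. The function $e^tD_t$ is nondecreasing, and
\[
h(\nu_t)\asymp D_t\ \ge\ e^{-t}D_0+c\,(1-e^{-t})\,h(\nu^\star).
\]
If $m\le K$, then $e^{-2t}\cL_0\le\cL_t\le Ce^{-2t}\cL_0$, and Theorem~\ref{th:limit} holds with $(u,w)$ in place of $(\pi,\mu)$.
\end{theorem}

\section{Properties of the Fisher Information Metric}\label{sec:fim}

We return to mixtures. Let $\ip fg_p=\int fg/p\,dx$, and omit the subscript when $p$ is the current model. Then $\cI_{ab}=\ip{\partial_ap}{\partial_bp}$ and $\partial_a\cL=-\ip{p^\star-p}{\partial_ap}$. So along the flow, $\dot p$ is the orthogonal projection of $p^\star-p$ onto the span of the $\partial_ap$.

Let $T=\operatorname{span}\{\phi_{\mu_i},\phi'_{\mu_i}:1\le i\le K\}$, where primes on $\phi$ denote $\partial_\theta$. Let $\Pi$ be the orthogonal projection onto $T$ and let $N=\mathrm{Id}-\Pi$. The $\partial_ap$ span the orthogonal complement of $p$ in $T$, and $p^\star-p$ is orthogonal to $p$. Hence
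\begin{equation}\label{eq:proj}
\dot p=\Pi(p^\star-p)=\Pi p^\star-p,\qquad
\dot\cL=-\|\dot p\|^2=-\|p^\star-p\|^2+\|Np^\star\|^2 .
\end{equation}
The flow deviates from straight motion only through the normal component $Np^\star$.

\noindent\textbf{Normal Components.} For a tuple $z=(z_1,\dots,z_n)$, with repetitions allowed, put $Q_z(\theta)=\prod_i(\theta-z_i)$. Let $V_z$ be the span of the derivatives $\partial_\theta^k\phi_\theta$ at the entries of $z$, with $k$ less than the multiplicity of the entry. Let $N_z$ be the orthogonal projection onto $V_z^\perp$. If $z$ lists every fitted mean twice, then $V_z=T$, $N_z=N$ and $Q_z=\omega^2$.

\begin{theorem}[\textbf{Normal components form acute angles}]\label{th:acute}
Let the fitted means lie in $\Theta$, and let $z\in\Theta^n$ with $0\le n\le2K$. Then for $\theta,\theta'\in\Theta$,
\[
\ip{N_z\phi_\theta}{N_z\phi_{\theta'}}=Q_z(\theta)\,Q_z(\theta')\,\kappa_z(\theta,\theta'),\qquad c\le\kappa_z\le C .
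\]
In particular, if $Q_z$ does not change sign on $\Theta$, then all finite nonnegative measures $\alpha,\beta$ on $\Theta$ satisfy
$\ip{N_zp_\alpha}{N_zp_\beta}\asymp\alpha(|Q_z|)\,\beta(|Q_z|)$.
\end{theorem}

\noindent\textbf{The Nearest Singular Point.} Let $\cS$ be the cone of all $p_\beta$ for which $\beta\ge0$ is supported on at most $K-1$ points of $\Theta$. Let $D=\min_{s\in\cS}\|p-s\|$ be the Fisher length of the shortest chord from $p$ to $\cS$.

\begin{theorem}[\textbf{The projected truth points away from the singular set}]\label{th:away}
Let $\psi\in\cO$ have its means in $\Theta$. Then $D\asymp h(\nu)$, and every nearest point $s\in\cS$ satisfies
\[
\ip{p-s}{p}=D^2,\qquad \ip{p-s}{\Pi p^\star}\ \ge\ c\,D\,h(\nu^\star).
\]
\end{theorem}

The proof applies Theorem~\ref{th:acute} at two points. At $s$, it shows that $p^\star$ has a nonnegative component along $p-s$. At $p$, it shows that projecting $p^\star$ onto $T$ can only increase this component. So in \eqref{eq:proj} only the term $-p$ moves the model towards $\cS$, and it does so at a speed proportional to $D$.

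\section{Discussion and Related Work}

The idea that the natural gradient avoids singular plateaus is due to Amari and coauthors \cite{Amari,APO}. It is confirmed in \cite{COA,AOKYO} by analyses near the singular region of small networks, using coordinates that collapse this region to a point. For overparameterized networks, \cite{AMW} rules out blow-up of the Gauss--Newton flow under a condition on the initialization. For the models treated here, our results cover every initialization and any number of simultaneously degenerate components. We know of no earlier global existence theorem or uniform rate for the exact natural gradient flow of a $K$-component mixture with unknown means and weights.

EM with fixed weights can stop at bad local optima \cite{Jin}, and EM can be sublinear at a singular truth \cite{Dwivedi}. Gradient EM converges globally at polynomial rates for a single Gaussian \cite{XFD} and, with enough surplus components, for well-separated mixtures \cite{ZXFD}. Polyak steps give nearly linear local convergence for separated mixtures, up to a weight mismatch \cite{WCF}. These results hold in any dimension, whereas ours are univariate.

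The closest work is that of Balanov and Bendory \cite{BB}, who treat our model with $m\le K$. They show that all suboptimal stationary points are saddles with coincident means, and that EM preserves the order and converges globally. They give no global rate, and by Remark~\ref{rem:em} EM has no rate that is uniform over initializations. Their zero counting at stationary points is a qualitative counterpart of inequality \eqref{eq:pl} below, and of the sign in Theorem~\ref{th:acute} at such points. We need that sign along the whole trajectory. The determinant argument that supplies it is classical total positivity \cite{Karlin}. Moment matrices as a measure of the order of a mixture go back to Lindsay \cite{Lindsay}, and comparisons between divergences and moments like those in Lemma~\ref{lem:basic}(c,d) appear in \cite{WY,DWYZ}.

Our results concern the population loss with known variance. The constants come from compactness and are not explicit, and the step size in Theorem~\ref{th:limit} is not uniform. In \cite{BB}, the linearized EM dynamics need time exponential in $R^2$ to leave a saddle. We do not know whether the delay $\frac12\log C$ in \eqref{eq:rate} can be bounded by a polynomial in $K$ and $R$.

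\emph{In summary, the natural gradient flow keeps the order by itself when the weights are trained, and the singularities then cost only a bounded delay. With frozen weights and more than two components, it can reach a singularity in finite time.}

\appendix
\section{Proofs}

The proofs share one device. We replace the basis $\phi_{\mu_i},\phi'_{\mu_i}$ of $T$ by divided differences, which stay independent when means collide. Compactness then gives constants that are uniform up to the singular set. Theorems~\ref{th:acute} and~\ref{th:away} are proved last. They use only the preliminaries that follow.

Write $\phi[z]$ for the divided difference of $\theta\mapsto\phi_\theta$ at the tuple $z$. The functions $e^z_i=\phi[z_1,\dots,z_i]$, $1\le i\le n$, form a basis of $V_z$. The formulas of Newton and Hermite read
\begin{equation}\label{eq:newton}
\phi_\theta=\sum_{i=1}^nQ_{(z_1,\dots,z_{i-1})}(\theta)\,e_i^z+Q_z(\theta)\,\phi[z,\theta],
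\qquad
\phi[z]=\frac1{2\pi\mathrm i}\oint\frac{\phi_\zeta}{Q_z(\zeta)}\,d\zeta ,
\end{equation}
where for $z\in\Theta^n$ the contour is $|\zeta|=R+1$. A nontrivial combination of the $e_i^z$ has the form $\phi_0(x)\sum_jP_j(x)e^{a_jx}$, with distinct $a_j$, nonzero polynomials $P_j$ and $\sum_j(1+\deg P_j)\le n$. The usual induction with Rolle's theorem gives the Chebyshev property:
\begin{equation}\label{eq:cheb}
\text{a nontrivial combination of $e_1^z,\dots,e_n^z$ has at most $n-1$ zeros.}
\end{equation}
Put $|f|_*=\sup_x|f(x)|e^{-(R+1)|x|}/\phi_0(x)$. By \eqref{eq:newton}, $\phi[z]$ is bounded and continuous in this norm for $z\in\Theta^n$. For probability measures $\rho,\rho'$ on $\Theta$ we have $e^{-R|x|-R^2/2}\le p_\rho/\phi_0\le e^{R|x|}$. Hence $\cL\le C$ when the means lie in $\Theta$, and
\begin{equation}\label{eq:int}
\int\frac{|f_1f_2|}{p_\rho}\le C|f_1|_*|f_2|_*,\qquad
\int\frac{|f_1f_2f_3|}{p_\rho\,p_{\rho'}}\le C|f_1|_*|f_2|_*|f_3|_* .
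\end{equation}

\begin{lemma}\label{lem:basic}
Let $\rho$ be a probability measure on $\Theta$, let $n\le2K+1$, and let $z,z'\in\Theta^n$.

(a) The matrix $G(z,z')=(\ip{e_i^z}{e_j^{z'}}_{p_\rho})_{i,j\le n}$ has determinant at least $c$. It and its inverse have norm at most $C$.

(b) If $f=\sum_ia_ie_i^z$, then $\|f\|_{p_\rho}\asymp|f|_*\asymp|a|$.

(c) If a signed measure $\alpha$ is supported on at most $2K$ points of $\Theta$, then
\[
\|p_\alpha\|_{p_\rho}\asymp\max_{0\le k\le2K-1}|\alpha(\theta^k)|\asymp\max_{0\le k\le2K}|\alpha(\theta^k)| .
\]
(d) If $m\le K$, the fitted means lie in $\Theta$, and $d=\|p^\star-p\|_p$, then $\cL\asymp d^2$ and $|\cL-d^2/2|\le Cd^3$.
\end{lemma}

\emph{Proof.} (a) Let $W_z(x)=\det(e_i^z(x_k))_{i,k\le n}$. By \eqref{eq:cheb}, this continuous function of $(z,x)$ has no zero on the connected set $\Theta^n\times\{x_1<\dots<x_n\}$. So it has constant sign there. Andr\'eief's identity gives
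\[
\det G(z,z')=\int_{x_1<\dots<x_n}W_z(x)\,W_{z'}(x)\prod_k\frac{dx_k}{p_\rho(x_k)}>0 .
\]
By dominated convergence, $G$ is continuous in $(\rho,z,z')$, with the weak topology on $\rho$. These triples form a compact set, which proves (a).

(b) By (a) with $z'=z$ and by \eqref{eq:int}, $|a|\le C\|f\|_{p_\rho}\le C|f|_*\le C|a|$.

(c) Take $z$ of length $2K$ or $2K+1$ containing the support of $\alpha$. Integrating \eqref{eq:newton} gives $p_\alpha=\sum_i\alpha(Q_{(z_1,\dots,z_{i-1})})e_i^z$. These polynomials are related to the monomials by a unitriangular matrix with bounded entries. Now apply (b).

(d) Put $p_\tau=p+\tau(p^\star-p)$. Taylor's formula for $\tau\mapsto\mathrm{KL}(p_\tau\|p)$ gives $\cL=\int_0^1(1-\tau)\|p^\star-p\|_{p_\tau}^2\,d\tau$. The first claim follows from (b). The second follows from (b), \eqref{eq:int} and $|1/p_\tau-1/p|\le|p^\star-p|/(p\,p_\tau)$. \qed

\medskip
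\emph{Proof Th.~\ref{th:order}.} The vector field in \eqref{eq:flow} is smooth on $\cO$. Consider the maximal solution, defined on $[0,t_{\max})$.

\emph{The means stay in $\Theta$.} Fix a time and an index $i$. Let $z$ list $\mu_i$ once and every other mean twice, so that $Q_z=\omega^2/(\theta-\mu_i)$. Put $e=N_z\phi[z,\mu_i]\in T$. By \eqref{eq:newton} and \eqref{eq:kappa} below, $\ip{\phi_\theta}{e}=Q_z(\theta)\kappa_z(\theta,\mu_i)$. Here $\kappa_z>0$, by Theorem~\ref{th:acute} applied with an interval large enough to contain the current means. The vector $e$ is orthogonal to $p$, and to every term of $\dot p=\sum_j(\dot\pi_j\phi_{\mu_j}+\pi_j\dot\mu_j\phi'_{\mu_j})$ except the one containing $\phi'_{\mu_i}$. Pairing \eqref{eq:proj} with $e$ therefore gives
\[
\pi_i\,\omega'(\mu_i)^2\,\kappa_z(\mu_i,\mu_i)\,\dot\mu_i=\int\frac{\omega(\theta)^2}{\theta-\mu_i}\,\kappa_z(\theta,\mu_i)\,d\nu^\star(\theta).
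\]
So $\dot\mu_i\le0$ whenever $\mu_i>R$, and $\dot\mu_i\ge0$ whenever $\mu_i<-R$. No mean can leave $\Theta$.

\emph{A differential inequality for $D$.} Write $D_t^2=\min_{s\in\cS}\Phi(t,s)$ with $\Phi(t,s)=\int(p_t-s)^2/p_t$. Minimizers satisfy $\|s\|\le2\|p\|=2$, so we may restrict to $|s|_*\le C$. On this set
\[
\partial_t\Phi=2\ip{p-s}{\dot p}-\int\frac{(p-s)^2\,\dot p}{p^2}
\]
is bounded, by \eqref{eq:int}. So $D^2$ is locally Lipschitz, and so is $D$, which is positive. Let $t$ be a point of differentiability and let $s$ be a minimizer at $t$. The nonnegative function $\Phi(\cdot,s)-D^2$ vanishes at $t$, so $2D\dot D=\partial_t\Phi(t,s)$.

Lemma~\ref{lem:basic}(b) gives $|p-s|_*\le CD$ and $|\dot p|_*\le C\|\dot p\|$. By \eqref{eq:int}, the last integral is at most $CD^2\|\dot p\|$ in absolute value. By \eqref{eq:proj} and Theorem~\ref{th:away}, $\ip{p-s}{\dot p}\ge cDh(\nu^\star)-D^2$. Hence, for almost every $t$,
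\begin{equation}\label{eq:D}
\dot D\ \ge\ c\,h(\nu^\star)-(1+C\|\dot p\|)\,D .
\end{equation}

\emph{Conclusion.} We have $\int\|\dot p\|^2dt\le\cL_0\le C$ and $C\|\dot p\|\le1+C^2\|\dot p\|^2$. So the integral of $1+C\|\dot p\|$ over any interval $[t_1,t_2]$ is at most $2(t_2-t_1)+C$. Gr\"onwall's inequality and $D\asymp h(\nu)$ give \eqref{eq:repel} with $a=2$. By \eqref{eq:h}, the solution stays in a compact subset of $\cO$ on bounded time intervals. Thus $t_{\max}=\infty$.

If $m\le K$, then Theorem~\ref{th:rate}, whose proof uses only what we have shown so far, gives $\|\dot p\|\le\|p^\star-p\|\le Ce^{-t}$. So $\int\|\dot p\|\,dt\le C$, and \eqref{eq:D} gives \eqref{eq:repel} with $a=1$. \qed

\medskip
\emph{Proof Th.~\ref{th:rate}.} Assume $\cL_0>0$, since otherwise the flow is constant. Put $d=\|p^\star-p\|$. As $\dot\cL\ge-d^2\ge-C\cL$, the loss stays positive.

\emph{A first exponential bound.} Let $z$ list every fitted mean twice, and let $z'\in\Theta^{2K}$ contain all fitted and true means. Write $p^\star-p=\sum_ja_je_j^{z'}$. The entries of $G(z,z')a$ are $\ip{e_i^z}{p^\star-p}=\ip{e_i^z}{\dot p}$. Lemma~\ref{lem:basic}(a,b) gives $d\le C|a|\le C\|\dot p\|$. With \eqref{eq:proj} and Lemma~\ref{lem:basic}(d),
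\begin{equation}\label{eq:pl}
\frac d{dt}\log\cL\le-c .
\end{equation}

\emph{The slope.} By \eqref{eq:proj}, Lemma~\ref{lem:basic}(d) and $\|Np^\star\|\le d$,
\begin{equation}\label{eq:err}
\Big|\frac d{dt}\log\cL+2\Big|\le Cd+C\,\frac{\|Np^\star\|}d .
\end{equation}
Theorem~\ref{th:acute} gives $\|Np^\star\|\le C\nu^\star(\omega^2)$. Let $b\in\R^{K+1}$ be the coefficient vector of $\omega$, so that $|b|\le C$ and $\nu^\star(\omega^2)=b^\top H^\star b$. Since $\omega$ vanishes on the support of $\nu$, we have $(H^\star b)_i=(\nu^\star-\nu)(\theta^i\omega)$ for $0\le i\le K$. Lemma~\ref{lem:basic}(c) gives $|H^\star b|\le Cd$. The coordinates $\hat b_j$ of $b$ in an orthonormal eigenbasis of $H^\star$ thus satisfy $|\hat b_j|\le C\min\{1,d/\lambda_j\}$ for $j\le m$. Hence
\[
\nu^\star(\omega^2)=\sum_{j=1}^m\lambda_j\hat b_j^2\le Cd\sum_{j=1}^m\min\{\lambda_j/d,\ d/\lambda_j\}.
\]
The term $Cd$ in \eqref{eq:err} is absorbed by the summand $j=1$, because $\lambda_1\asymp1$ and $d\le C$. Since $d\asymp\sqrt\cL$, this proves \eqref{eq:slope}.

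\emph{Integration.} Put $u=\log\sqrt\cL$. The $j$-th summand in \eqref{eq:slope} is $e^{-|u-\log\lambda_j|}$. By \eqref{eq:pl}, $\dot u\le-c$, so the time integral of this summand is at most $c^{-1}\int_\R e^{-|u|}du$, whatever the value of $\lambda_j$. Integrating \eqref{eq:slope} gives \eqref{eq:rate}. \qed

\medskip
\emph{Proof Th.~\ref{th:limit}.} It suffices to treat initializations in a fixed compact subset of $\cO$. In this proof, constants may depend on that set and on $\nu^\star=\sum_j\pi_j^\star\delta_{\mu_j^\star}$. For a polynomial $P$, let $|P|$ be the norm of its coefficient vector.

Let $y$ be the functional $\nu-\nu^\star$ on polynomials of degree less than $2K$, with coordinates $y_k=y(\theta^k)$. It lies in the space $\{y(1)=0\}\cong\R^{2K-1}$. By Hermite interpolation, $\psi\mapsto y$ is a local diffeomorphism. Along the flow,
\begin{equation}\label{eq:two}
|y|\le Ce^{-t},\qquad \nu_t(P^2)\ge ce^{-t}|P|^2\quad\text{if }\deg P<K .
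\end{equation}
The first bound follows from Theorem~\ref{th:rate} and Lemma~\ref{lem:basic}(c,d). For the second, Lagrange interpolation and \eqref{eq:h} give $|P|\le C\sum_i|P(\mu_i)/\omega'(\mu_i)|\le C\sqrt{\nu(P^2)/h(\nu)}$, and Theorem~\ref{th:order} applies.

\emph{Step 1: the moment equation.} Let $z$ list every mean twice. Rewrite \eqref{eq:newton} as $\phi_\theta=\sum_{k<2K}\theta^kb_k+\omega(\theta)^2\phi[z,\theta]$, where
\[
\sum_{k<2K}\theta^kb_k=\frac1{2\pi\mathrm i}\oint\frac{\omega(\zeta)^2-\omega(\theta)^2}{(\zeta-\theta)\,\omega(\zeta)^2}\,\phi_\zeta\,d\zeta .
\]
The $b_k$ form a basis of $T$, related to the $e_i^z$ by a bounded unitriangular matrix. So their Gram matrix has bounded inverse. The remainder vanishes to second order at each $\mu_i$. Hence $p=\sum_k\nu(\theta^k)b_k$ and $\dot p=\sum_k\dot y_kb_k$, and \eqref{eq:proj} becomes
\[
\dot y=-y+F,\qquad F=\sum_j\pi_j^\star\,\omega(\mu_j^\star)^2\,g_j ,
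\]
where $g_j$ is the coordinate vector of $\Pi\phi[z,\mu_j^\star]$ in this basis.

By the contour formulas, $b_k$ and $\phi[z,\mu_j^\star]$ are bounded Lipschitz functions of the coefficients of $\omega$, in the norm $|\cdot|_*$. By \eqref{eq:int} and Lemma~\ref{lem:basic}(b,c), the inner product of two such functions is Lipschitz in $y$. Marking a second trajectory at the same time by tildes, we obtain
\[
|g_j|\le C,\qquad|g_j-\tilde g_j|\le C(|\omega-\tilde\omega|+|y-\tilde y|).
\]

\emph{Step 2: the limit of $e^ty$.} For $\deg P<K$ we have
\[
\nu^\star(\omega P)=-y(\omega P),\qquad \nu\big((\omega-\tilde\omega)P\big)=(\tilde y-y)(\tilde\omega P).
\]
Taking for $P$ the Lagrange polynomials of the true means, the first identity gives $|\omega(\mu_j^\star)|\le Ce^{-t}$. Taking $P=\omega-\tilde\omega$, the second identity and \eqref{eq:two} give $|\omega-\tilde\omega|\le Ce^t|y-\tilde y|$. Substituting $\nu=\nu^\star+y$ in the second identity then gives $|\nu^\star((\omega-\tilde\omega)P)|\le C|y-\tilde y||P|$. Hence $|\omega(\mu_j^\star)-\tilde\omega(\mu_j^\star)|\le C|y-\tilde y|$. Together these bounds yield
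\[
|F|\le Ce^{-2t},\qquad|F-\tilde F|\le Ce^{-t}|y-\tilde y| .
\]
The function $Y=e^ty$ satisfies $\dot Y=e^tF$. So it has a limit $v$, and $Y=v+O(e^{-t})$. Also $|\frac d{dt}(Y-\tilde Y)|\le Ce^{-t}|Y-\tilde Y|$, which gives
\begin{equation}\label{eq:bilip}
|y(0)-\tilde y(0)|\le C|v-\tilde v|,
\end{equation}
where $y(0)$ and $\tilde y(0)$ denote the initial values.

\emph{Step 3: the limit of the means.} Put $\omega_\star=\prod_j(\theta-\mu_j^\star)$ and $r=K-m$. Since $\omega_t(\mu_j^\star)=O(e^{-t})$, polynomial division gives $\omega_t=\omega_\star q_t+O(e^{-t})$, with $q_t$ bounded and monic of degree $r$. If $r=0$, put $q=1$. Otherwise, for $\deg P<r$, we have $y(\omega_t\omega_\star P)=0$, because this polynomial vanishes at all fitted and true means. This and \eqref{eq:two} give
\[
v(\omega_\star^2q_tP)=O(e^{-t}|P|),\qquad
v(\omega_\star^2P^2)=\lim_{t\to\infty}e^t\nu_t\big((\omega_\star P)^2\big)\ge c|P|^2 .
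\]
So there is a unique monic $q$ of degree $r$ with $v(\omega_\star^2qP)=0$ whenever $\deg P<r$, and $q_t=q+O(e^{-t})$. Thus $\omega_t=\omega_\star q+O(e^{-t})$. The means converge to the roots of $\omega_\star q$, which are therefore real. The roots of $q$ are simple. Indeed, $q=(\theta-a)^2P$ would give $0=v(\omega_\star^2qP)=v(\omega_\star^2((\theta-a)P)^2)>0$.

\emph{Step 4: the exceptional set.} Two limiting means can coincide only if $r\ge1$ and $q(\mu_j^\star)=0$ for some $j$. In that case the coefficients of $q/(\theta-\mu_j^\star)$ form a null vector of the Hankel matrix
\[
\big(v(\omega_\star^2\,(\theta-\mu_j^\star)\,\theta^{i+k})\big)_{0\le i,k<r}.
\]
Its $2r-1$ distinct entries are values of $v$ on polynomials of distinct degrees between $1$ and $2K-1$. They are independent linear functions of $v$, so the determinant is a nonzero polynomial in $v$. The exceptional $v$ thus lie in a null set. By \eqref{eq:bilip}, the initial value of $y$ is a Lipschitz function of $v$. So the exceptional initial values, and hence the exceptional $\psi_0$, form a null set.

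\emph{Step 5: the weights.} Outside that set, the roots of $\omega_\star q$ are simple. So the means, and their Lagrange polynomials $\ell_{i,t}$, converge at rate $O(e^{-t})$. We have $\pi_i=\nu^\star(\ell_{i,t}^2)+y(\ell_{i,t}^2)$. If $\mu_i\to\mu_j^\star$, this equals $\pi_j^\star+O(e^{-t})$, and we call $i$ matched. Otherwise $i$ is surplus and $\omega_\star$ divides $\ell_{i,\infty}$. Then $\nu^\star(\ell_{i,t}^2)=O(e^{-2t})$, and $e^t\pi_i\to v(\ell_{i,\infty}^2)>0$ by Step 3.

\emph{Step 6: NGD.} Let $\xi$ collect the differences $\pi_i-\pi_i^\infty$ for all $i$ and $\mu_i-\mu_i^\infty$ for matched $i$. In a small neighborhood $U$ of $\psi_\infty$ the means are separated, so the basis $\phi_{\mu_i},\phi'_{\mu_i}$ is uniformly well conditioned. Taylor's formula gives
\[
p^\star=\sum_i\pi_i^\infty\big(\phi_{\mu_i}+(\mu_i^\infty-\mu_i)\phi'_{\mu_i}\big)+O(|\xi|^2).
\]
By \eqref{eq:proj}, the vector field on $U\cap\cO$ therefore satisfies
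\[
\dot\xi=-\xi+O(|\xi|^2),\qquad\dot\mu_i=O(|\xi|^2/\pi_i)\quad\text{for surplus }i .
\]
Fix $\gamma\in(0,1)$ and let $\eta\le\frac12$. Suppose NGD starts with $|\xi|<\epsilon$, with the surplus means within $\epsilon$ of their values at $\psi_\infty$, and with surplus weights above $\gamma\epsilon$. While the iterates are in $U\cap\cO$, the vectors $X_l=(1-\eta)^{-l}\xi^{(l)}$ satisfy $|X_{l+1}-X_l|\le C\eta(1-\eta)^l|X_l|^2$. For $\epsilon$ small, independently of $\eta$, induction on $l$ gives $|X_l-X_0|\le4C\epsilon^2\le\gamma\epsilon/2$ and, for surplus $i$,
\[
\pi_i^{(l)}\ge\tfrac12\gamma\epsilon(1-\eta)^l,\qquad
|\mu_i^{(l+1)}-\mu_i^{(l)}|\le C'\gamma^{-1}\epsilon\,\eta(1-\eta)^l .
\]
These bounds keep the iterates in $U\cap\cO$, which closes the induction, and they give the claimed convergence.

By Step 5, the flow meets these strict starting conditions at every large time $t_1$, with $\epsilon=Ce^{-t_1}$ and $\gamma$ independent of $t_1$. Fix a large $t_1$. On $[0,t_1]$ the flow stays in a compact subset of $\cO$, and NGD is its Euler scheme. So for small $\eta$, NGD stays in $\cO$ and meets the same conditions after $\lfloor t_1/\eta\rfloor$ steps. \qed

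\medskip
\emph{Proof Th.~\ref{th:frozen}.} Here constants depend on the weights. Put $\varepsilon=\max_i|\mu_i|$ and $M_k=\nu(\theta^k)$. Now $\dot p$ is the projection of $p^\star-p$ onto $\operatorname{span}\{\phi'_{\mu_i}\}$. Newton's formula for $\phi'_\theta$ at $\mu_1,\dots,\mu_K$ can be written as
\[
\phi'_\theta=\sum_{k=1}^Kk\theta^{k-1}a_k+\omega(\theta)\,\phi'[\mu_1,\dots,\mu_K,\theta],
\]
where the $a_k$ form a basis of that span. As $\varepsilon\to0$, they converge to the independent functions $\partial_\theta^k\phi_\theta|_{\theta=0}/k!$. So this basis is uniformly well conditioned for small $\varepsilon$.

Evaluating at the means gives $\dot p=\sum_k\dot M_ka_k$. Integrating from $0$ to each $\mu_i$, where $|\omega|\le(2\varepsilon)^K$, gives $p-p^\star=\sum_kM_ka_k+O(\varepsilon^{K+1})$. Therefore
\[
\dot M_k=-M_k+O(\varepsilon^{K+1}),\qquad1\le k\le K .
\]
Since $\pi_{\min}\varepsilon^2\le M_2\le\varepsilon^2$, we get $\frac d{dt}\log M_2=-1+O(\varepsilon)$. For small $\varepsilon_0$, it follows that $M_2$ decreases and $\varepsilon\le\varepsilon_0/\sqrt{\pi_{\min}}$ as long as the solution exists.

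If $K=2$, then $h=M_2-M_1^2=\pi_1\pi_2\Delta_1^2$ satisfies $\dot h=-h+M_1^2+O(\varepsilon(h+M_1^2))\ge-2h$. So the solution is global, and $M_2\to0$ exponentially.

If $K=3$, then $S=M_3/M_2^{3/2}$ satisfies $|S|\le\pi_{\min}^{-1/2}$ and $\dot S=S/2+O(\varepsilon_0)$. For large $B$, the condition $|S(0)|\ge B\varepsilon_0$ forces $|S(t)|\ge|S(0)|e^{t/4}$. So the lifetime is finite.

If $K\ge4$, then $M_4\ge\pi_{\min}\varepsilon^4$ gives $\frac d{dt}\log(M_4/M_2^2)=1+O(\varepsilon_0)\ge\frac12$. But $1\le M_4/M_2^2\le1/\pi_{\min}$. So the lifetime is at most $2\log(1/\pi_{\min})$.

In the last two cases the solution eventually leaves every compact set of ordered means. As the means are bounded, $\min_i\Delta_i\to0$. Meanwhile $M_2(t)\ge e^{-2t}M_2(0)$, so the loss stays away from zero by Lemma~\ref{lem:basic}(c,d). Finally, for $K\ge4$, a trajectory converging to $(0,\dots,0)$ would enter the region $\varepsilon\le\bar\varepsilon$, where these conclusions give a contradiction. \qed

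\medskip
\emph{Proof Th.~\ref{th:nn}.} Put $\phi_w(x)=\sigma(wx)$. These functions are odd, so we work on $x>0$, with the fixed inner product given by the half-normal distribution. Take $|\cdot|_*$ to be the supremum norm. Take the contour around $\Theta$ inside the sector $|\arg\zeta|\le\pi/8$, where $\sigma(\zeta x)$ is holomorphic in $\zeta$ and uniformly bounded.

We check \eqref{eq:cheb} on $x>0$. Let $g$ be a nontrivial combination of $e_1^z,\dots,e_n^z$. For $\operatorname{erf}$, its derivative in $x$ is a nonzero sum $\sum_jP_j(x^2)e^{-a_j^2x^2}$ with $\sum_j(1+\deg P_j)\le n$. For $\arctan$, it is a nonzero rational function of $x^2$ with numerator of degree at most $n-1$. In both cases the derivative has at most $n-1$ positive zeros. Since $g(0)=0$, Rolle's theorem shows that $g$ has at most $n-1$ positive zeros.

Lemma~\ref{lem:basic}(a--c) and Theorems~\ref{th:acute} and~\ref{th:away} now hold with the same proofs. Their statements are homogeneous in the measures, so no normalization is needed. The tangent space is all of $T$, so \eqref{eq:proj} holds for $f$. The input weights stay in $\Theta$ as before.

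The inner product does not depend on time, so \eqref{eq:D} becomes $\dot D\ge ch(\nu^\star)-D$. This gives the claims on $D_t$. The output weights are bounded above, because Theorem~\ref{th:acute} with $n=0$ gives $\nu(1)\asymp\|f\|\le\|f^\star\|+\sqrt{2\cL_0}$. Global existence follows as before.

For $m\le K$ we have $\cL=d^2/2$ exactly, so \eqref{eq:err} becomes
\[
\frac d{dt}\log\cL+2=\frac{2\|Nf^\star\|^2}{d^2}\ge0 .
\]
The proof of Theorem~\ref{th:rate} bounds the integral of the right side by $C$. The proof of Theorem~\ref{th:limit} is unchanged, except that $y(1)$ is now a free coordinate. \qed

\medskip
\emph{Proof Th.~\ref{th:acute}.} By \eqref{eq:newton}, $N_z\phi_\theta=Q_z(\theta)N_z\phi[z,\theta]$. The Schur complement formula gives
\begin{equation}\label{eq:kappa}
\kappa_z(\theta,\theta'):=\ip{N_z\phi[z,\theta]}{N_z\phi[z,\theta']}
=\frac{\det G\big((z,\theta),(z,\theta')\big)}{\det G(z,z)} ,
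\end{equation}
where an empty determinant is $1$. By Lemma~\ref{lem:basic}(a), this lies between $c$ and $C$. Integrating against $\alpha\otimes\beta$ gives the last claim. \qed

\medskip
\emph{Proof Th.~\ref{th:away}.} Theorem~\ref{th:acute} with $n=0$ gives $\|p_\beta\|\asymp\beta(1)$, so a nearest point $s=p_\beta$ exists by compactness. Let $z$ list each atom of $\beta$ in the interior of $\Theta$ twice, and each atom at an endpoint once. Varying the weights and the interior atoms shows that $p-s\perp V_z$. Since $s\in V_z$, we obtain
\[
p-s=N_zp,\qquad\ip{p-s}p=D^2 .
\]
The polynomial $Q_z$ does not change sign on $\Theta$. Choose a monic $P$ of degree $K-1$ whose roots lie in $\Theta$ and include the atoms of $\beta$. Then $P^2/Q_z$ is a monic polynomial with all roots in $\Theta$, so $|Q_z|\ge cP^2$ on $\Theta$. Theorem~\ref{th:acute} gives
\[
D\asymp\nu(|Q_z|)\ge c\,h(\nu),\qquad
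\ip{p-s}{p^\star}=\ip{N_zp}{N_zp^\star}\asymp D\,\nu^\star(|Q_z|)\ge c\,D\,h(\nu^\star).
\]
Now apply Theorem~\ref{th:acute} with the fitted means doubled. It gives $\ip{Ns}{Np^\star}\ge0$. Since $Np=0$,
\[
\ip{p-s}{\Pi p^\star}=\ip{p-s}{p^\star}+\ip{Ns}{Np^\star}\ge c\,D\,h(\nu^\star).
\]
It remains to show $D\le Ch(\nu)$. Let $P$ attain the minimum defining $h(\nu)$, so that $P$ is the monic orthogonal polynomial of degree $K-1$ for $\nu$. Its roots lie in $\Theta$. Gauss quadrature provides a nonnegative measure $\beta'$ on these roots that agrees with $\nu$ on polynomials of degree at most $2K-3$. Let $z'$ list the roots twice. Integrating \eqref{eq:newton} against $\nu-\beta'$ gives
\[
p-p_{\beta'}=\int P(\theta)^2\,\phi[z',\theta]\,d\nu(\theta).
\]
The norm of the right side is at most $C\nu(P^2)=Ch(\nu)$. \qed

\end{document}
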